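# Probing sufficiently: how many linear scores are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probing reduction combines classifiers that are nearly optimal for individual misclassification costs into an accurate probabilistic classifier. We determine how far its output can be compressed when these classifiers are linear. Suppose that probing guarantees calibration loss $\varepsilon$. Then the worst-case grouping loss of the best $k$ linear scores is $\varepsilon+1/(12k^2)$, up to a factor $1+O(1/k)$, and probing with $k$ cost weights attains this bound. For normally distributed features, the worst-case grouping loss of the best single linear score is asymptotically $1/(4\pi\sqrt{e\ln(1/\varepsilon)})$. We also find its order for $k$ scores, uniformly in $k$ and $\varepsilon$. In particular, even for normal features it takes of the order of $\varepsilon^{-1/2}$ linear scores to match probing.

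## 1 Introduction

Class probabilities are commonly estimated by learning a score, often a linear function of the features, and then calibrating it. Information discarded by the score cannot be recovered in the second step. The resulting increase of the Brier score is the grouping loss (Kull and Flach, 2014).

Tasche (2021, Section 5.3) recommended two ways to control this loss. One is to find a single score whose thresholds are Bayes-optimal for all cost weights. Such a score is sufficient (his Proposition 3.6). The other is the probing reduction of Langford and Zadrozny (2005), in which one classifier is learnt for each cost weight and the classifiers are averaged. The calibration loss of the average is at most twice their mean regret (his Theorem 4.2).

Probing poses the easier learning problems, but it uses a new score for every cost weight. Can its guarantee be achieved with one score, or a few? For linear classifiers and normal features this looks plausible, because the Bayes classifiers are nested and nested half-spaces are parallel. We show that the answer is no and measure the shortfall. With $\varepsilon$ denoting twice the mean regret of the best linear classifiers, the contributions are as follows:

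- For arbitrary feature densities, probing with $k$ cost weights is asymptotically worst-case optimal, constants included, among all functions of $k$ linear scores (Theorem 3.1).
- For normal features, the worst-case grouping loss of the best single linear score tends to zero with $\varepsilon$, but only like $1/\sqrt{\ln(1/\varepsilon)}$. We find the exact constant (Theorem 4.3).
- For normal features and $k$ scores, we give upper and lower bounds that match up to universal constants (Theorem 4.6).

The following earlier work is closest to ours.

- Bach et al. (2006) observed that it can pay to let the direction of a linear classifier vary with the costs. Shin et al. (2017) used such directions for sufficient dimension reduction in the sense of Adragni and Cook (2009).
- Hu et al. (2024) showed that $O(\varepsilon^{-2})$ linear scores suffice to compete, up to $\varepsilon$, with bounded linear predictors under a family of convex "matching" losses. Bateni et al. (2026) reduced this to one score. Theorem 3.1 shows that no fixed number suffices for cost-weighted misclassification losses.
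- Gibbs and Tibshirani (2025) combined classifiers trained on a grid of cost weights. Their subject is the sample size rather than the number of scores.

To our knowledge, the lower bound of Theorem 3.1 and both directions of Theorems 4.3 and 4.6 are new.

Section 2 introduces the setting. Arbitrary densities are treated in Section 3 and normal features in Section 4. Section 5 concludes, and Appendix A contains the longer proofs.

## 2 Setting the stage

### 2.1 Notation and setting

All statements concern the population level.

**Assumption 2.1.** $(\Omega,\mathcal A,P)$ is a probability space, $A\in\mathcal A$ is the positive class, and the feature vector $X$ has a Lebesgue density on $\mathbb R^d$. The posterior probability is $\Psi=P[A\mid X]$.

We call such a set-up a *model*. Every measurable $[0,1]$-valued function of $X$ is the posterior probability of some model.

A *linear classifier* is an event $H(w,z)=\{w\cdot X>z\}$ with $|w|=1$ and $z\in[-\infty,\infty]$. For a subspace $V\subset\mathbb R^d$, let $\mathcal G_V=\sigma(v\cdot X:v\in V)$ and
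$$\langle Z,Z'\rangle_V=E\bigl[\operatorname{cov}[Z,Z'\mid\mathcal G_V]\bigr],\qquad \|Z\|_V^2=\langle Z,Z\rangle_V .$$
The seminorm $\|Z\|_V$ is the $L^2$ distance from $Z$ to the $\mathcal G_V$-measurable random variables. In particular,
$$\|\Psi\|_V^2=E\bigl[(\Psi-P[A\mid\mathcal G_V])^2\bigr]$$
is the grouping loss of $\mathcal G_V$.

### 2.2 Regret and grouping loss

The loss of $H\in\sigma(X)$ at cost weight $t\in[0,1]$ is
$$L(H,t)=(1-t)\,P[A\cap H^c]+t\,P[A^c\cap H].$$
It is minimised by $\{\Psi>t\}$, and the regret of $H$ is
$$r(H,t)=L(H,t)-L(\{\Psi>t\},t)=E\bigl[(t-\Psi)(\mathbf 1_H-\mathbf 1_{\{\Psi>t\}})\bigr].\tag{1}$$

**Definition 2.2.** For a model and an integer $k\ge1$, put
$$\mathrm{reg}=2\int_0^1\inf_{H\text{ linear}}r(H,t)\,dt,\qquad \mathrm{GL}_k=\inf_{\dim V\le k}\|\Psi\|_V^2 .$$
Let $W_k(\varepsilon)$ be the supremum of $\mathrm{GL}_k$ over all models, in all dimensions, with $\mathrm{reg}\le\varepsilon$. Let $G_k(\varepsilon)$ be the same supremum restricted to standard normal $X$.

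**Interpretation**

- $\mathrm{reg}$ is the calibration loss guaranteed by probing with the best linear classifiers.
- $\mathrm{GL}_k$ is the least calibration loss achievable with an arbitrary function of $k$ linear scores. Lower bounds for it therefore apply to all votes, trees and networks that see the features only through $k$ linear forms.
- Normality refers to the unconditional law of $X$. Any non-degenerate normal law reduces to the standard one by an affine map.

### 2.3 Votes and crossing

A *step family* is a family $H_t=H(w_t,z_t)$, $0<t<1$, whose parameters are constant on each of finitely many intervals covering $(0,1)$. Its *vote* is $Z=\int_0^1\mathbf 1_{H_t}\,dt$. All functions $L(H,\cdot)$ are 1-Lipschitz. Choosing nearly optimal classifiers on a fine grid therefore shows that
$$\mathrm{reg}=\inf_{\text{step families}}\;2\int_0^1r(H_t,t)\,dt.\tag{2}$$

The next lemma is the probing inequality (Langford and Zadrozny, 2005; Tasche, 2021, Theorem 4.2) with its slack written out.

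**Lemma 2.3.** *For a step family with vote $Z$,*
$$2\int_0^1r(H_t,t)\,dt=E[(Z-\Psi)^2]+2\iint_{s<t}P[H_t\setminus H_s]\,ds\,dt.\tag{3}$$

*Proof.* By (1), the left-hand side is the expectation of
$$(Z-\Psi)^2+2\int_0^1t\,\mathbf 1_{H_t}\,dt-Z^2 .$$
Now use $\int_0^1 t\,\mathbf 1_{H_t}\,dt=\iint_{s<t}\mathbf 1_{H_t}\,ds\,dt$ and $Z^2=2\iint_{s<t}\mathbf 1_{H_s\cap H_t}\,ds\,dt$. ∎

Define the *crossing* of two events as
$$c(H,H')=\min\bigl(P[H\setminus H'],\,P[H'\setminus H]\bigr).$$
It equals $P[H\setminus H']$ if $P[H]\le P[H']$.

**Lemma 2.4.** *For all events $H,H''$ we have $\langle\mathbf 1_H,\mathbf 1_{H''}\rangle_V\ge-c(H,H'')$. If $H'\in\mathcal G_V$ and $P[H]\ge P[H']\ge P[H'']$, then*
$$\langle\mathbf 1_H,\mathbf 1_{H''}\rangle_V\le c(H,H')+c(H',H'').\tag{4}$$

*Proof.* The conditional covariance is at least $-P[H\setminus H''\mid\mathcal G_V]$, and likewise with $H$ and $H''$ interchanged. It is at most $P[H^c\mid\mathcal G_V]\,P[H''\mid\mathcal G_V]$. Bound this product by its first factor on $H'$ and by its second factor off $H'$. Then take expectations. ∎

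**Lemma 2.5.**

(i) *If $\mathrm{reg}\le\varepsilon$ and $\varepsilon>0$, there is a step family with vote $Z$ such that $P[H_t]$ is non-increasing in $t$ and*
$$E[(Z-\Psi)^2]\le2\varepsilon,\qquad\int_0^1\!\!\int_0^1c(H_s,H_t)\,ds\,dt\le2\varepsilon .$$

(ii) *Let $\Psi=\frac1m\sum_{i=1}^m\mathbf 1_{H_i}$ for linear classifiers with $P[H_1]\ge\dots\ge P[H_m]$. Put $\kappa=m^{-2}\sum_{i,j}c(H_i,H_j)$. Then $\mathrm{reg}\le\kappa$, and for every $V$,*
$$\|\Psi\|_V^2\ge\frac1{m^2}\sum_{i=1}^m\|\mathbf 1_{H_i}\|_V^2-\kappa .$$

*Proof.* For (i), combine (2) and (3) and then sort the steps. Sorting changes neither $Z$ nor the double integral of $c$. For (ii), apply (3) to the family $H_{\lceil mt\rceil}$, and apply Lemma 2.4 to the off-diagonal terms of $\|\Psi\|_V^2$. ∎

## 3 Probing with $k$ classifiers

**Theorem 3.1.** *For all $k\ge1$ and $0\le\varepsilon\le1/4$,*
$$\varepsilon+\frac{(1-2\sqrt\varepsilon)^2}{12\,(k+1)^2}\ \le\ W_k(\varepsilon)\ \le\ \varepsilon+\frac1{12\,k^2}.$$

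For the lower bound, we must prevent one linear score from carrying information about many Bayes classifiers at once. We do so with features of very different magnitudes, for which $k$ linear scores reveal essentially only $k$ signs.

**Lemma 3.2.** *Let $k<d$, let $S$ be a random vector in $\{-1,1\}^d$, and let $\Psi$ be a $[0,1]$-valued function of $S$. Put $X_j=S_j\,e^{NU_j}$, where $U$ is uniform on $(0,1)^d$ and independent of $S$. With $S_J=(S_j)_{j\in J}$,*
$$\liminf_{N\to\infty}\mathrm{GL}_k\ge\min_{|J|=k}E\bigl[\operatorname{var}[\Psi\mid S_J]\bigr].$$

The proof is given in Appendix A.1.

*Proof of Theorem 3.1.* **Upper bound.** Fix a step family. Let $h=1/k$, draw $u$ uniformly from $(0,h)$, and put
$$t_j=u+(j-1)h\quad(1\le j\le k),\qquad y_j=u+(j-\tfrac12)h\quad(0\le j\le k).$$
Let $n=\sum_j\mathbf 1_{H_{t_j}}$ and $n^*=\sum_j\mathbf 1_{\{\Psi>t_j\}}$. We have $(y_j-\Psi)^2-(y_{j-1}-\Psi)^2=2h(t_j-\Psi)$, and $t_j$ increases with $j$. Therefore
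$$\begin{aligned}(y_n-\Psi)^2-(y_{n^*}-\Psi)^2&=2h\sum_j(t_j-\Psi)\bigl(\mathbf 1_{\{j\le n\}}-\mathbf 1_{\{\Psi>t_j\}}\bigr)\\&\le2h\sum_j(t_j-\Psi)\bigl(\mathbf 1_{H_{t_j}}-\mathbf 1_{\{\Psi>t_j\}}\bigr).\end{aligned}$$
The number $y_{n^*}$ is the midpoint of the cell of the grid $u+h\mathbb Z$ that contains $\Psi$. Hence $y_{n^*}-\Psi$ is uniform on $[-h/2,h/2]$. By (1), the average of $E[(y_n-\Psi)^2]$ over $u$ is at most
$$\frac{h^2}{12}+2\int_0^1r(H_t,t)\,dt .$$
For each $u$, the predictor $y_n$ is a function of $k$ linear scores. The upper bound follows from (2).

**Lower bound.** Let $I$ be uniform on $\{1,\dots,m\}$. For $j<m$, put $S_j=1$ if $I>j$ and $S_j=-1$ otherwise. Append $k+1$ fair signs, independent of each other and of $I$, and call their product $\chi$. Define $X$ as in Lemma 3.2 and let
$$\Psi_0=\sqrt\varepsilon+(1-2\sqrt\varepsilon)\,I/m,\qquad\Psi=\Psi_0+\sqrt\varepsilon\,\chi .$$
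Each event $\{\Psi_0>t\}$ is trivial or of the form $\{X_j>0\}$. These events are nested and have vote $\Psi_0$, so (3) gives $\mathrm{reg}\le\varepsilon$.

Let $|J|=k$. Then $\chi$ is independent of $(I,S_J)$. Moreover, $S_J$ only tells in which of at most $k+1$ runs of consecutive integers $I$ lies. If the runs have lengths $m_i$, then
$$E\bigl[\operatorname{var}[\Psi\mid S_J]\bigr]=\varepsilon+(1-2\sqrt\varepsilon)^2\sum_i\frac{m_i(m_i^2-1)}{12\,m^3}.$$
By convexity, the sum is at least $\frac1{12(k+1)^2}-\frac1{12m^2}$. Apply Lemma 3.2 and let $m\to\infty$. ∎

**Remark 3.3.**

1. The ratio of the two bounds is $1+O(1/k)$ uniformly in $\varepsilon$, because $2\sqrt\varepsilon/k\le\varepsilon+k^{-2}$.
2. The predictor in the upper bound is ordinary probing on a randomly shifted grid. The new part is the lower bound, which holds however the $k$ scores are chosen and combined.
3. The case $\varepsilon=0$ shows that all Bayes classifiers can be linear while no linear reduction of dimension $k$ is sufficient.

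## 4 Normal features

The construction in Section 3 uses a very irregular density. In this section $X$ is standard normal. We write $\varphi$ and $\Phi$ for the univariate standard normal density and distribution function.

### 4.1 Preliminaries

We use the identity of Plackett (1954). For standard bivariate normal $(U,U')$ with correlation $\rho\in(-1,1)$, the derivative of $P[U>z,\,U'>z']$ with respect to $\rho$ is the joint density at $(z,z')$.

**Lemma 4.1.** *Let $H=H(w,z)$ with $z$ finite, and let $\beta\in[0,\pi/2]$ be the angle between $w$ and $V$. Then*
$$\|\mathbf 1_H\|_V^2=g_z(\beta):=\frac1{2\pi}\int_0^{\arccos(\cos^2\beta)}\exp\Bigl(-\frac{z^2}{1+\cos u}\Bigr)\,du .\tag{5}$$
*In particular,*
$$\|\mathbf 1_H\|_V^2\le\frac{\varphi(z)}{\sqrt\pi}\,|w-v|\quad\text{for every unit vector }v\in V,\tag{6}$$
$$\|\mathbf 1_H\|_V^2\ge\tfrac1{13}\operatorname{dist}(w,V)\quad\text{if }|z|\le1.\tag{7}$$

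*Proof.* Let $X'$ be a conditionally independent copy of $X$ given $\mathcal G_V$. Then
$$\|\mathbf 1_H\|_V^2=P[H]-P[w\cdot X>z,\;w\cdot X'>z],$$
and the two scores have correlation $\cos^2\beta$. Integrating Plackett's identity with $\rho=\cos u$ gives (5).

The integrand in (5) lies between $e^{-z^2}$ and $e^{-z^2/2}$. The upper limit equals $2\arcsin(\sin\beta/\sqrt2)$, which is at least $\sqrt2\sin\beta$. Since $\sqrt2/(2\pi e)>1/13$, this gives (7).

With $x=\cos\beta$, the derivative of the upper limit with respect to $\beta$ is
$$\frac{2x}{\sqrt{1+x^2}}\le\sqrt{1+x}=\sqrt2\cos(\beta/2).$$
Hence the upper limit is at most $2\sqrt2\sin(\beta/2)\le\sqrt2\,|w-v|$. This gives (6). ∎

**Lemma 4.2.** *Let $H=H(w,z)$ and $H'=H(w',z')$ with $|z|,|z'|\le M$, and let $\alpha$ be the angle between $w$ and $w'$. If $0<\alpha\le\pi/2$, then*
$$c(H,H')\le\alpha\exp\Bigl(-\frac{(z-z')^2}{2\alpha^2}\Bigr).\tag{8}$$
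*For every $\alpha$ and every $R>0$,*
$$|w-w'|\le\frac{|z-z'|}R+K\,c(H,H'),\qquad K=4\pi\exp\Bigl(\frac{(R+2)^2}2+(M+1)^2\Bigr).\tag{9}$$

*Proof.* We may assume $\alpha>0$ and $z\ge z'$, so that $c(H,H')=P[H\setminus H']$.

If $\alpha>\pi/2$, Plackett's identity gives
$$c(H,H')\ge P[H]\,(1-P[H'])\ge\Phi(-M)^2\ge\varphi(M+1)^2 .$$
This implies (9), because $|w-w'|\le2$.

Now let $\alpha\le\pi/2$. Write $w\cdot X$ and $w'\cdot X$ as $U\cos\frac\alpha2\pm U'\sin\frac\alpha2$ with independent standard normal $U,U'$. Up to a null set,
$$H\setminus H'=\bigl\{|U-a|<(U'-b)\tan\tfrac\alpha2\bigr\},\qquad a=\frac{z+z'}{2\cos(\alpha/2)},\quad b=\frac{z-z'}{|w-w'|}.$$
Hence
$$c(H,H')\le2\varphi(0)\tan\tfrac\alpha2\;E[(U'-b)_+]\le2\varphi(0)\,\alpha\,\varphi(b).$$
As $b\ge(z-z')/\alpha$, this proves (8).

If $b\ge R$, then (9) is immediate. If $b<R$, we use $|a|\le\sqrt2M$ to obtain
$$c(H,H')\ge P[U'>b+1]\;P[|U-a|<\alpha/2]\ge\varphi(R+2)\,\alpha\,\varphi(\sqrt2M+1).$$
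As $|w-w'|\le\alpha$, (9) follows again. ∎

### 4.2 One score

**Theorem 4.3.** *As $\varepsilon\to0$,*
$$G_1(\varepsilon)=\frac{1+o(1)}{4\pi\sqrt{e\,\ln(1/\varepsilon)}}.$$
*The same holds if the supremum is restricted to any fixed dimension $d\ge2$.*

The upper bound is proved in Appendix A.2. The following example proves the lower bound.

**Example 4.4.** Let $\varepsilon$ be small, and let $w_1,w_2$ be unit vectors at angle $\alpha=\sqrt{2/\ln(1/\varepsilon)}$. Put
$$\Psi=\tfrac12\mathbf 1_{\{w_1\cdot X>-1\}}+\tfrac12\mathbf 1_{\{w_2\cdot X>1\}}.$$
By (8), the number $\kappa$ in Lemma 2.5(ii) is at most $\frac\alpha2e^{-2/\alpha^2}\le\varepsilon$. Thus $\mathrm{reg}\le\varepsilon$.

Any line $V$ makes angles $\beta_1,\beta_2$ with $w_1,w_2$ such that $\beta_1+\beta_2\ge\alpha$. This remains true if each $\beta_i$ is replaced by $\min(\beta_i,\alpha)$. The function $g_1=g_{-1}$ in (5) is increasing, and $g_1(\beta)\sim\beta\,\varphi(1)/\sqrt\pi$ as $\beta\to0$. Hence, uniformly in $V$,
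$$\|\Psi\|_V^2\ge\frac{g_1(\beta_1)+g_1(\beta_2)}4-\varepsilon\ge(1-o(1))\,\frac{\alpha\,\varphi(1)}{4\sqrt\pi}=\frac{1-o(1)}{4\pi\sqrt{e\ln(1/\varepsilon)}}.$$

For instance, at $\alpha=0.3$, formulae (8) and (5) give $\mathrm{reg}<10^{-10}$ and $\mathrm{GL}_1>0.009$. ∎

A logarithmic gap also appears in a familiar parametric model.

**Example 4.5.** Consider the heteroscedastic probit model $\Psi=\Phi(X_1/|1+\theta X_2|)$ with $d=2$ and small $\theta>0$. On $\{X_2>-1/\theta\}$, the event $\{\Psi>t\}$ coincides with the linear classifier $\{X_1>\Phi^{-1}(t)(1+\theta X_2)\}$. By (1),
$$\mathrm{reg}\le\Phi(-1/\theta)\le e^{-1/(2\theta^2)}=:\varepsilon .$$
Put $a=E[\Psi X_1]$ and $b=E[\Psi X_1X_2]$. From
$$E[\Psi X_1\mid X_2]=\bigl(2\pi\,(1+(1+\theta X_2)^2)\bigr)^{-1/2}$$
we get $a\to1/(2\sqrt\pi)$ and $b\sim-\theta/(4\sqrt\pi)$ as $\theta\to0$.

Let $V$ be spanned by $(\cos\beta,\sin\beta)$, and let $U,U'$ be the coordinates of $X$ along $V$ and $V^\perp$. Then $U'$ and $UU'$ are orthonormal, and both are orthogonal to all square-integrable functions of $U$. Since $\Psi-\frac12$ is odd in $X_1$, Bessel's inequality gives, for small $\theta$,
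$$\|\Psi\|_V^2\ge a^2\sin^2\beta+b^2\cos^22\beta\ge b^2+(a^2-4b^2)\sin^2\beta\ge b^2 .$$
Hence $\mathrm{GL}_1\ge(1-o(1))/(32\pi\ln(1/\varepsilon))$. ∎

### 4.3 Several scores

**Theorem 4.6.** *There is a universal constant $C$ such that for all $k\ge1$ and $0<\varepsilon\le1/4$, with $\Lambda=\ln\bigl(e+1/(\varepsilon k^2)\bigr)$,*
$$\frac1C\Bigl(\varepsilon+\frac1{k^2\sqrt\Lambda}\Bigr)\ \le\ G_k(\varepsilon)\ \le\ C\Bigl(\varepsilon+\frac1{k^2\sqrt\Lambda}\Bigr).$$

The proof is given in Appendix A.3. Compared with Theorem 3.1, normality saves only the factor $\sqrt\Lambda$. This saving vanishes at the accuracy that probing provides.

**Corollary 4.7.** *Fix $b>1$. As $\varepsilon\to0$, the smallest $k$ with $G_k(\varepsilon)\le b\,\varepsilon$ is of exact order $\varepsilon^{-1/2}$.*

*Proof.* By Theorem 3.1, $k\ge(12(b-1)\varepsilon)^{-1/2}$ suffices. Conversely, if $G_k(\varepsilon)\le b\varepsilon$, then $y=1/(\varepsilon k^2)$ satisfies $y/\sqrt{\ln(e+y)}\le Cb$ by Theorem 4.6. Hence $y$ is bounded. ∎

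## 5 Conclusions

A single sufficient score and the probing reduction are far from interchangeable when the scores are linear. In Example 4.4, the two classifiers involved are nearly parallel and almost never cross. Yet replacing them by any one linear score raises the attainable calibration loss from below $10^{-10}$ to above $0.009$. Small regret and rare crossing therefore do not justify such a replacement. The Brier curve of the proposed score itself should be inspected.

In the worst case, the number of classifiers used by probing cannot be reduced substantially either. This holds with asymptotically sharp constants for general densities, and up to a constant factor for normal features. All lower bounds concern linear scores. Non-linear scores, such as the probing predictor itself, are not subject to them.

## References

- Adragni, K. P. and Cook, R. D. (2009). Sufficient dimension reduction and prediction in regression. *Phil. Trans. R. Soc. A* 367.
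- Bach, F. R., Heckerman, D. and Horvitz, E. (2006). Considering cost asymmetry in learning classifiers. *J. Mach. Learn. Res.* 7.
- Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M. and Taherijam, S. (2026). Omniprediction with the minimum number of linear scores. arXiv:2611.30625.
- Gibbs, I. and Tibshirani, R. J. (2025). Sample-efficient omniprediction for proper losses. arXiv:2510.12769.
- Hu, L., Tian, K. and Yang, C. (2024). Omnipredicting single-index models with multi-index models. arXiv:2411.13083.
- Kull, M. and Flach, P. (2014). Reliability maps: a tool to enhance probability estimates and improve classification accuracy. *ECML PKDD*.
- Langford, J. and Zadrozny, B. (2005). Estimating class membership probabilities using classifier learners. *AISTATS*.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.
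- Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.
- Shin, S. J., Wu, Y., Zhang, H. H. and Liu, Y. (2017). Principal weighted support vector machines for sufficient dimension reduction in binary classification. *Biometrika* 104.
- Tasche, D. (2021). Calibrating sufficiently. arXiv:2105.07283.

## A Proofs

### A.1 Proof of Lemma 3.2

It suffices to consider $\mathcal G_V=\sigma(BX)$ for a $k\times d$ matrix $B$ of rank $k$. We use the standard device of choosing columns of maximal volume. For $|J|=k$, let $B_J$ consist of the columns indexed by $J$, and put
$$D_J(x)=|\det B_J|\prod_{j\in J}|x_j|.$$
Let $J(x)$ maximise $D_J(x)$, with ties broken in a fixed order, and put $Y(x)=B_{J(x)}x_{J(x)}$. We claim that, given $S=s$, the laws of $BX$ and $Y(X)$ are within total variation distance $\delta_N=O(\ln N/N)$. Here and below, the constants depend only on $d$.

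Let $E_J$ be the set of $x$ with signs $s$ such that $1<\ln|x_j|<N-1$ for all $j$, and $D_J(x)>N\,D_{J'}(x)$ for all $J'\ne J$. If $J\neq J'$ both have non-zero determinant, then $\ln(D_J(X)/D_{J'}(X))$ has a density bounded by $1/N$. Therefore
$$P\Bigl[X\in\bigcup_JE_J\Bigm|S=s\Bigr]=1-O(\ln N/N).$$

For $E_J\ne\emptyset$, define a linear map $x\mapsto x'$ by $x'_J=B_J^{-1}Bx$ and $x'_i=x_i$ for $i\notin J$. It has determinant one. By Cramer's rule, for $x\in E_J$ and $j\in J$,
$$|x'_j-x_j|\le|x_j|\sum_{i\notin J}\frac{D_{(J\setminus\{j\})\cup\{i\}}(x)}{D_J(x)}\le\frac dN\,|x_j| .$$
Let $f$ be the conditional density of $X$, which equals $\prod_j(N|x_j|)^{-1}$ on its support. For large $N$, the point $x'$ lies in this support and satisfies
$$f(x')\ge(1+d/N)^{-k}f(x),\qquad J(x')=J,\qquad Y(x')=Bx .$$
In particular, the images of the sets $E_J$ are disjoint. A change of variables now gives, for every Borel set $F$,
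$$P[Y(X)\in F\mid S=s]\ge(1+d/N)^{-k}\,P\Bigl[BX\in F,\ X\in\bigcup_JE_J\Bigm|S=s\Bigr].$$
This proves the claim.

Write $E[\Psi\mid BX]=g(BX)$ with $0\le g\le1$. Since $\Psi$ is a function of $S$, the claim yields
$$\|\Psi\|_V^2\ge E\bigl[(\Psi-g(Y(X)))^2\bigr]-\delta_N .$$
Given $U$, the set $J=J(X)$ is fixed, $Y(X)$ is a function of $S_J$, and the law of $S$ is unchanged. Hence the last expectation is at least $\min_JE[\operatorname{var}[\Psi\mid S_J]]$. As $\delta_N$ does not depend on $B$, the lemma follows. ∎

### A.2 Proof of the upper bound in Theorem 4.3

Let $\mathrm{reg}\le\varepsilon$ with $\varepsilon$ small, and put
$$\ell=\ln(1/\varepsilon),\qquad N=\lceil\ell\rceil,\qquad M=\ln\ell,\qquad R=\sqrt{2\ell}-3,\qquad\delta=2N^2\varepsilon .$$
All error terms below are uniform over models and dimensions.

**Step 1: a short vote with small crossings.** Take the family of Lemma 2.5(i). Following Maurey's sampling argument (Pisier, 1981), draw $N$ independent uniform indices from $(0,1)$. Denote the selected classifiers by $H_i=H(w_i,z_i)$ and put $Z_N=\frac1N\sum_i\mathbf 1_{H_i}$.

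On average over the draw, $E[(Z_N-Z)^2]\le1/(4N)$ and $\sum_{i<j}c(H_i,H_j)\le N^2\varepsilon$. By Markov's inequality, some draw satisfies
$$E[(Z_N-Z)^2]\le1/N\qquad\text{and}\qquad c(H_i,H_j)\le\delta\ \text{ for all }i,j.$$
Fix this draw. Let $I=\{i:|z_i|\le M\}$ and $Z'=\frac1N\sum_{i\in I}\mathbf 1_{H_i}$. For $i\notin I$ we have $\|\mathbf 1_{H_i}\|_V^2\le\Phi(-M)=O(1/\ell)$. Thus, for every $V$,
$$\|\Psi\|_V\le\|Z'\|_V+O(\ell^{-1/2}).\tag{10}$$
If $I$ is empty, we are done.

**Step 2: projecting on one of the directions.** Fix $m\in I$ and let $V$ be spanned by $w_m$. The constant $K$ of (9) satisfies
$$K\delta=8\pi N^2\exp\bigl(\tfrac12-\sqrt{2\ell}+(M+1)^2\bigr)=O(1/\ell).$$
By (6) and (9), for $i\in I$,
$$\|\mathbf 1_{H_i}\|_V\le\Bigl(\frac{\varphi(z_i)\,|z_i-z_m|}{\sqrt\pi\,R}\Bigr)^{1/2}+O(\ell^{-1/2}).$$
Split $Z'=Z_-+Z_+$ according to whether $z_i\le z_m$ or $z_i>z_m$. Since $H_m\in\mathcal G_V$, (4) gives $\langle Z_-,Z_+\rangle_V\le2\delta$. Applying the triangle inequality separately to $Z_-$ and $Z_+$, we obtain
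$$\|Z'\|_V\le\Bigl(\frac{F(z_m)}{\sqrt\pi\,R}\Bigr)^{1/2}+O(\ell^{-1/2}),\tag{11}$$
where
$$F(y)=\Bigl(\frac1N\sum_{i\in I}\sqrt{\varphi(z_i)(y-z_i)_+}\Bigr)^2+\Bigl(\frac1N\sum_{i\in I}\sqrt{\varphi(z_i)(z_i-y)_+}\Bigr)^2 .$$

**Step 3: choosing the direction.** We show that $F(z_m)\le\varphi(1)/2$ for some $m\in I$.

The function $F$ is continuous. Between consecutive $z_i$ it is a sum of geometric means of non-negative affine functions, and hence concave. It decreases to the left of all $z_i$ and increases to their right. Its minimum over $\mathbb R$ is therefore attained at some $z_m$, and it suffices to find a real $y$ with $F(y)\le\varphi(1)/2$.

From $x\le e^{x-1}$ and $\varphi(z)\,e^{\pm z-1}\le\varphi(1)$ we get
$$\varphi(z)(y-z)\le\varphi(1)\,e^{y},\qquad\varphi(z)(z-y)\le\varphi(1)\,e^{-y}.$$
The function $q(u)=e^{-u}/(e^u+e^{-u})$ decreases continuously from 1 to 0. Let
$$y=\inf\bigl\{u:\#\{i\in I:z_i\le u\}\ge N\,q(u)\bigr\}.$$
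Then at most $Nq(y)$ of the $z_i$, $i\in I$, lie strictly below $y$, and at most $N(1-q(y))$ lie strictly above it. Hence
$$F(y)\le\varphi(1)\bigl(q(y)^2e^y+(1-q(y))^2e^{-y}\bigr)=\frac{\varphi(1)}{e^y+e^{-y}}\le\frac{\varphi(1)}2 .$$

Together with (10) and (11), this gives
$$\mathrm{GL}_1\le(1+o(1))\,\frac{\varphi(1)}{2\sqrt\pi\,\sqrt{2\ell}}=\frac{1+o(1)}{4\pi\sqrt{e\,\ell}}.\qquad∎$$

### A.3 Proof of Theorem 4.6

**Lower bound.** First take $\Psi=\frac12+\sqrt\varepsilon\,\chi$ with $\chi=\operatorname{sign}(|X|^2-d)$. Apply (3) with $H_t=\Omega$ for $t<1/2$ and $H_t=\emptyset$ otherwise. This gives $\mathrm{reg}\le\varepsilon$. By rotation invariance,
$$\mathrm{GL}_k=\varepsilon\,E\bigl[\operatorname{var}[\chi\mid X_1,\dots,X_k]\bigr].$$
By the central limit theorem and dominated convergence, this tends to $\varepsilon$ as $d\to\infty$. Thus
$$G_k(\varepsilon)\ge\varepsilon.\tag{12}$$

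Next let $m=2k$, let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, and put $s=1/(4m\sqrt\Lambda)$. For $1\le i\le m$ define
$$w_i=\sqrt{1-s^2}\,e_0+s\,e_i,\qquad H_i=H(w_i,\,i/m),$$
and let $\Psi=\frac1m\sum_i\mathbf 1_{H_i}$. The angle between any two of the $w_i$ is $\arccos(1-s^2)\le2s$. By (8), $c(H_i,H_j)\le2s\,e^{-2\Lambda(i-j)^2}$ for $i\ne j$. Since $\Lambda\ge1$,
$$\kappa\le\frac{4s}m\sum_{n\ge1}e^{-2\Lambda n^2}\le\frac{e^{-\Lambda}}{m^2}\le\varepsilon .$$

Let $\dim V\le k$, and let $Q$ be the orthogonal projection onto $(V+\mathbb Re_0)^\perp$. Its rank is at least $k$, so
$$\sum_{i=1}^m\operatorname{dist}(w_i,V)\ge s\sum_{i=1}^m|Qe_i|\ge s\sum_{i=1}^m|Qe_i|^2\ge sk .$$
Lemma 2.5(ii) and (7) now give
$$G_k(\varepsilon)\ge\frac{sk}{13\,m^2}-\varepsilon=\frac1{416\,k^2\sqrt\Lambda}-\varepsilon .$$
Adding twice (12) proves the lower bound.

**Upper bound.** For $k=1$ it follows from Theorem 4.3 and $G_1\le1/4$. Let $k\ge2$, $n=\lfloor k/2\rfloor$, $h=1/n$ and $M\ge1$.

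Take the family of Lemma 2.5(i), so that $z_t$ is non-decreasing. Extend it by $H_t=\Omega$ for $t\le0$ and $H_t=\emptyset$ for $t\ge1$. Write
$$p(t)=P[H_t],\qquad c(s,t)=c(H_s,H_t),\qquad\gamma(s,t)=\langle\mathbf 1_{H_s},\mathbf 1_{H_t}\rangle_V .$$
Then $\iint_{\mathbb R^2}c\le2\varepsilon$ and $\|Z\|_V^2=\iint_{(0,1)^2}\gamma$.

We choose $V$ at random. Take a uniformly shifted grid of mesh $h$ on $\mathbb R$. Every half-open interval of length $h$ contains exactly one grid point, which is uniformly distributed in that interval. Let $V$ be spanned by the vectors $w_u$ for the at most $n$ grid points $u\in(0,1)$, together with at most $n$ further vectors chosen in Step 3. Then $\dim V\le k$, and $H_u\in\mathcal G_V$ for every grid point $u$.

*Step 1: splitting the double integral.* If $t-s>h$, there is a grid point $u=(s+t)/2+\xi$ between $s$ and $t$, with $\xi$ uniform on $(-h/2,h/2]$. By (4),
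$$\gamma(s,t)\le c(s,u)+c(u,t).$$
Integrate over $s$ and $t$, substituting $u$ for $t$ in the first term and for $s$ in the second. Each substitution has Jacobian 2. Hence the pairs with $|t-s|>h$ contribute at most $16\varepsilon$ on average.

Since $2\gamma(s,t)\le\gamma(s,s)+\gamma(t,t)$, the remaining pairs contribute at most $2h\int_0^1\gamma(t,t)\,dt$. Steps 2 and 3 bound this integral.

*Step 2: large thresholds.* Suppose $z_t>M$, and let $u$ be the grid point in $(t,t+h]$. Then
$$\gamma(t,t)\le P[H_t\triangle H_u]\le p(t)-p(t+h)+2c(t,u).$$
These $t$ form a final segment of $(0,1)$. Over it, the integral of $p(t)-p(t+h)$ telescopes to at most $h\,\Phi(-M)\le h/M$. The integral of $2c(t,u)$ is at most $4\varepsilon/h$ on average. The case $z_t<-M$ is symmetric.

*Step 3: moderate thresholds.* The set $T=\{t:|z_t|\le M\}$ is an interval. Let $\tau$ be its length. If $\tau\le h/M$, then $\int_T\gamma(t,t)\,dt\le h/M$.

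Otherwise, divide $T$ into $\lceil\tau/h\rceil\le n$ intervals $J$ of equal length. This length lies between $h/(2M)$ and $h$. In each $J$, draw $u$ with density $\varphi(z_u)/\mu_J$, where
$$\mu_J=\int_J\varphi(z_u)\,du\ge\frac{h\,\varphi(M)}{2M},$$
and add $w_u$ to $V$. By (6) and (9) with $R=M$, the average of $\int_J\gamma(t,t)\,dt$ is at most
$$\frac1{\mu_J}\iint_{J\times J}\varphi(z_t)\,\varphi(z_u)\Bigl(\frac{|z_t-z_u|}M+K\,c(t,u)\Bigr)\,dt\,du .\tag{13}$$
Let $o_J$ be the oscillation of $p$ on $J$, so that $\sum_Jo_J\le1$. As $\varphi$ is unimodal, $\min(\varphi(z),\varphi(z'))\,|z-z'|\le|\Phi(z)-\Phi(z')|$. Hence, for $t,u\in J$,
$$\varphi(z_t)\,\varphi(z_u)\,|z_t-z_u|\le\bigl(\varphi(z_t)+\varphi(z_u)\bigr)\,o_J .$$
The sum of (13) over all $J$ is therefore at most
$$\frac{2h}M+\frac{4MK}{\varphi(M)}\cdot\frac\varepsilon h .$$

*Step 4: conclusion.* We have $\|\Psi\|_V^2\le2\|Z\|_V^2+4\varepsilon$ and $h\le3/k$. Steps 1 to 3 thus give a universal constant $C_1$ such that
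$$\mathrm{GL}_k\le C_1\Bigl(\frac1{Mk^2}+e^{C_1M^2}\varepsilon\Bigr)\qquad\text{for all }M\ge1 .$$
Choose $M=\max\bigl(1,\sqrt{\Lambda/(2C_1)}\bigr)$. The first term is then $O(1/(k^2\sqrt\Lambda))$. For the second term, $e^{C_1M^2}\le e^{C_1}+e^{\Lambda/2}$ and
$$e^{\Lambda/2}\varepsilon=e^{-\Lambda/2}\bigl(e\,\varepsilon+k^{-2}\bigr)\le e\,\varepsilon+\frac1{k^2\sqrt\Lambda}.$$
This proves the upper bound. ∎
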